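# LOWER BOUNDS FOR CONIC OPTIMIZATION WITH INEXACT EVALUATIONS OF THE UNIVERSAL AND LOGARITHMIC BARRIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schurr, O'Leary, and Tits showed that $O(\sqrt\nu L)$ inexact evaluations of the gradient and Hessian of a barrier with parameter $\nu$ suffice to reduce the duality measure by a factor $e^L$. We prove matching lower bounds for two classical barriers on polyhedral cones. The algorithm may be randomized and may query any point, but it learns about the cone only from the estimates and from one separating inequality at each noninterior query. Fix an error level $0<\delta\le0.01$ in the local norm. For the universal barrier, the worst-case number of queries is $\Theta(\sqrt\nu L)$ when $\nu$ is large and $L\ge2\log\nu$. For the logarithmic barrier of $m$ possibly redundant linear inequalities, it is $\Theta(\min\{m,\sqrt mL\})$ when $m$ is large and $L\ge12$. Against randomized algorithms, the second result uses errors that depend on earlier queries. We also give lower bounds for smaller errors, parallel queries, and problems with many more inequalities than variables.

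**Key words.** interior-point method, inexact algorithm, universal barrier, logarithmic barrier, oracle complexity

**AMS subject classifications.** 90C51, 90C05, 90C60

## 1. Introduction

Renegar's method [15] reduces the gap of a linear program with $m$ inequalities by a factor $e^L$ in $O(\sqrt mL)$ iterations. Nesterov and Nemirovskii [13] extended the bound to every barrier with parameter $\nu$, and constructed a universal barrier for every proper cone. Schurr, O'Leary, and Tits [16] proved that $O(\sqrt\nu L)$ iterations still suffice when only estimates of the primal barrier's derivatives are available. In the local norm, they allow a small constant absolute error in the gradient and a small constant relative error in the Hessian.

Their method takes short steps and discards old estimates. We ask whether another algorithm could make better use of the same information, perhaps by exploiting the special form of a standard barrier. We let the algorithm query arbitrary points and perform unlimited computation. At a noninterior point it receives one defining inequality that fails to hold strictly. It has no other access to the cone.

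For a fixed error level $\delta\le0.01$ and large $\nu$, we show that the bound of [16] is optimal up to a constant factor in two cases. The first is the universal barrier of a polyhedral cone, for every $L\ge2\log\nu$. Here even inverse-polynomial errors and polynomially many simultaneous queries save at most a factor $O(\sqrt{\log\nu})$ in the number of rounds.

The second case is the logarithmic barrier, with repeated and redundant inequalities allowed, for $12\le L\le\sqrt m$. For larger $L$ the complexity is $\Theta(m)$. With $n$ variables and $m\ge4n$, we obtain the lower bound $\min\{n,(mn)^{1/4}L\}$ up to a logarithmic factor. For this barrier, our bounds against randomized algorithms let the errors depend on earlier queries, as the analysis of [16] permits.

Other upper bounds with approximate barrier derivatives appear in work on sampling [4] and quantum algorithms [3]. The lower bounds for interior-point methods that we know from the literature restrict how the iterates move. Nesterov and Todd [14] bound the number of short steps by a Riemannian distance. Deza, Nematollahi, and Terlaky [8] force nearly $\sqrt m$ iterations for methods that follow the central path closely. Exponential bounds at extremely high accuracy are known for path-following and short-step methods [1, 2, 19]. For a class of long-step primal-dual methods, Todd and Ye [17] prove a bound of order $m^{1/3}$ for a constant reduction of the gap. Our results restrict the information available instead, and allow any trajectory. They do not apply to algorithms that read all the inequalities.

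The closest earlier technique is the chain of shifted hidden linear functions used by Nemirovski [12], and refined in [7], for parallel nonsmooth optimization. A subgradient need only expose one link of such a chain, whereas the derivatives of a barrier depend on every link. Our main task is to show that most of this dependence fits within the permitted error. We also borrow the repetition of inequalities from [8] and a thresholding rule from multiple testing [5].

Section 2 collects facts about barriers, and section 3 defines the model and the hard problems. The bounds are proved in section 4. Section 5 discusses consequences, and section 6 concludes.

## 2. Notation and preliminaries

We identify vectors with linear forms and write $[n]=\{1,\dots,n\}$. The symbols $c_0$ and $C_0$ denote sufficiently small and sufficiently large positive absolute constants. Throughout, $0<\delta<1$.

A *barrier* is a $\nu$-logarithmically homogeneous self-concordant barrier $F$ for a proper cone $K$, whose dual cone is $K^*$. The norm defined by $F''(x)$ is $\|\cdot\|_{x,F}$, and its dual is $\|\cdot\|^*_{x,F}$. For $x\in\operatorname{int}K$, the inclusion properties of Dikin ellipsoids [16, Lemmas 2.1(b), 2.2(b), 2.6] give

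$$g\in K^*\ \Longrightarrow\ \|g\|^*_{x,F}\le g(x),\tag{2.1}$$

$$\|f+F'(x)\|^*_{x,F}<1\ \Longrightarrow\ f\in\operatorname{int}K^*.\tag{2.2}$$

A pair $(F_1,F_2)$, with $F_2$ symmetric, is *$\delta$-accurate* at $x$ if

$$\|F_1-F'(x)\|^*_{x,F}\le\delta,\qquad(1-\delta)F''(x)\preceq F_2\preceq(1+\delta)F''(x).$$

These are conditions (4.1)–(4.2) of [16] with $\epsilon_1=\delta\nu^{-1/2}$ and $\epsilon_2=\delta$.

If $K$ is defined by a list of $m$ inequalities $f_j(x)\ge0$, its *logarithmic barrier* is $-\sum_j\log f_j(x)$, with $\nu=m$. The list may contain repeated and redundant nonzero forms. The *universal barrier* is

$$F(x)=\log\int_{K^*}e^{-s(x)}\,ds.$$

Up to normalization, this is the barrier of [13]; see [9]. It is a barrier with $\nu=\dim K$ [6, section 2.1].

**Lemma 2.1.** *Let $F$ be the universal barrier and $x\in\operatorname{int}K$. Let $X$ have density proportional to $e^{-s(x)}$ on $K^*$, and let $E\subset K^*$ satisfy $p:=\Pr(X\notin E)\le\delta^2/100$. Then the gradient and Hessian at $x$ of $x'\mapsto\log\int_Ee^{-s(x')}ds$ are $\delta$-accurate.*

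*Proof.* We have $F'(x)=-\mathbb EX$ and $F''(x)=\operatorname{Cov}X$. The estimates are the same quantities conditioned on $X\in E$.

For $\|u\|_{x,F}=1$, the variable $Y=\langle u,X-\mathbb EX\rangle$ is log-concave, with mean zero and variance one. Such a variable satisfies $\Pr(|Y|>v)\le e^{1-v}$ [11, Lemma 5.7], so $\mathbb EY^4\le24e<81$. Applying Cauchy–Schwarz on the event $X\notin E$ gives

$$|\mathbb E(Y\mid X\in E)|\le2\sqrt p,\qquad1-9\sqrt p\le\mathbb E(Y^2\mid X\in E)\le1+2p.$$

Thus the conditional mean has magnitude at most $\delta$, and the conditional variance lies in $[1-\delta,1+\delta]$. ∎

## 3. Conic problems with hidden constraints

### 3.1. The evaluation model

We consider

$$v_P=\min\{\langle c,x\rangle:Ax=b,\ x\in K\},$$

where $A$ is onto and the proper cone $K$ is defined by a finite list of linear forms. Following [16], $\mathcal N(\theta)$ is the set of strictly feasible primal-dual triples $(x,w,s)$ with $\|s+\mu F'(x)\|^*_{x,F}\le\theta\mu$, where $s=c-A^*w$ and $\mu=s(x)/\nu$.

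The *input* consists of $A,b,c,\nu$, a triple $(x^0,w^0,s^0)\in\mathcal N(0.1)$ with duality measure $\mu_0$, and a target $\varepsilon=\mu_0e^{-L}$. A *solution* is a feasible $x$ with $\langle c,x\rangle-v_P\le\nu\varepsilon$. No dual certificate is required.

A *$\delta$-evaluator* answers a query $x\in\operatorname{int}K$ with a $\delta$-accurate pair. It answers any other query with a form from the list that is nonpositive at $x$. Its answers may depend on earlier queries. If they do not, it is *fixed*. An *instance* is a problem together with an evaluator. In a *round*, the algorithm submits at most $P$ queries simultaneously.

An algorithm *solves* a family of instances if it finds a solution with probability at least $1/2$ on each of them. By averaging over its random choices, it is enough to show that every deterministic algorithm succeeds with probability less than $1/2$ on a random instance.

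If an algorithm outputs $\hat x$, we append one more round with the *final query*

$$(1-e^{-L})\hat x+e^{-L}x^0.\tag{3.1}$$

When $\hat x$ is a solution, this point is strictly feasible and has gap at most $2\nu\varepsilon$.

### 3.2. A family of polyhedral cones

Fix integers $n\ge2$ and $N\ge1$, a number $h\in(0,1]$, and a word $\pi\in[n]^N$. On points $x=(y,z)\in\mathbb R^n\times\mathbb R$, define the linear forms

$$t=\frac1B\sum_{i=1}^ny_i,\qquad\text{where } B=\sum_{k=1}^Ne^{-hk}\le\frac1h,$$

$$a_k=e^{-hk}t-e^{hk}z,\qquad\ell_i^k=y_i-\sum_{j\le k,\ \pi(j)=i}a_j,\qquad g_k=\ell^k_{\pi(k)}.$$

Each $\ell_i^k$ is either $y_i$ or one of $g_1,\dots,g_k$. Our problem is

$$\min\{z:t=1,\ x\in K_\pi\},\qquad K_\pi=\{y\ge0,\ z\ge0,\ g_1\ge0,\dots,g_N\ge0\}.\tag{3.2}$$

Its value is zero, attained at $y_i=\sum_{\pi(k)=i}e^{-hk}$. Let $x^0$ have $y_i=B/n$ and $z=4$. Since $a_k(x^0)\le-3e^{hk}$, this point is interior for every $\pi$. In particular $K_\pi$ is proper.

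The coordinates $y_i$ share a fixed budget. When $z$ falls below $e^{-2hk}$, the unknown coordinate $\pi(k)$ must start to grow. Keeping one coordinate ahead by one such step costs about $h\sqrt z$, while the spare budget is about $\sqrt z/h$. If $h$ is a large multiple of $n^{-1/2}$, an algorithm can therefore prepare for only a small fraction of the possible next letters.

All our evaluators first test $y>0$ and $z>0$, and return the first coordinate form that fails. If none fails, homogeneity lets us assume $t(x)=1$. We call such a point *normalized*. We also use $y_i,z$ for its coordinates, and put

$$\rho=\sqrt z=e^{-h\kappa},\qquad\alpha_k=a_k(x),\qquad S_k=\sum_i\ell_i^k(x).$$

**Lemma 3.1.** *At a normalized point:*

(a) *$\alpha_k=2\rho\sinh(h(\kappa-k))$. Hence $\alpha_k-\alpha_{k+1}\ge2h\rho$ and $|\alpha_k|\ge2h\rho|k-\kappa|$.*

(b) *$S_k=\sum_{j>k}e^{-hj}+z\sum_{j\le k}e^{hj}$, where $j$ ranges over $[N]$.*

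(c) *$S_{k-1}\le(2/h)(|\alpha_k|+2\rho)$.*

*Proof.* Parts (a) and (b) follow by substitution. Since $1-e^{-h}\ge h/2$, part (b) gives $S_{k-1}\le(2/h)(e^{-hk}+ze^{hk})=(2/h)(\alpha_k^2+4z)^{1/2}$. ∎

**Lemma 3.2.** *Let $f$ be a linear combination of the forms $z$ and $t$, with coefficient $1/\mu_0>0$ on $z$. If $f(x^0)=\nu$ and $\|f+F'(x^0)\|^*_{x^0,F}\le0.1$, then $x^0$ and $s^0=\mu_0f$ belong to a triple in $\mathcal N(0.1)$ with duality measure $\mu_0$.*

*Proof.* We have $s^0=z-w^0t=c-A^*w^0$ for some $w^0$, and $s^0$ is interior by (2.2). ∎

## 4. Complexity analysis

### 4.1. The universal barrier

Let $F$ be the universal barrier of $K_\pi$, so that $\nu=n+1$. We first triangulate the dual cone. We then show that a short prefix of $\pi$ usually determines an accurate answer.

**Lemma 4.1.** *The cones $C_k=\operatorname{cone}(\ell_1^{k-1},\dots,\ell_n^{k-1},g_k)$, $k\in[N]$, cover $K_\pi^*$ and have disjoint interiors. For $x\in\operatorname{int}K_\pi$,*

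$$\varphi_k(x):=\int_{C_k}e^{-s(x)}ds=\frac{\Delta_k}{g_k(x)\prod_i\ell_i^{k-1}(x)},\qquad\Delta_k=\frac1B\sum_{j=1}^Ne^{-h|j-k|}.$$

*Moreover $\Delta_1\le\Delta_k\le2\Delta_1$.*

*Proof.* Up to sign, the generators of $C_k$ have the same determinant as $\ell_1^{k-1},\dots,\ell_n^{k-1},a_k$. To compute it, treat $t$ as an independent variable and append the row $t-B^{-1}\sum_i y_i$. Adding $B^{-1}\sum_i\ell_i^{k-1}$ to this row turns it into

$$B^{-1}\Big(t\sum_{j\ge k}e^{-hj}+z\sum_{j<k}e^{hj}\Big).$$

The matrix is now block triangular, with determinant $\pm\Delta_k$. The integral follows by a linear change of variables. The bounds on $\Delta_k$ follow by comparing geometric sums.

For $0\le k\le N$, define a vector $v_k$ by

$$t=\sum_{j\le k}e^{hj},\qquad z=-\sum_{j>k}e^{-hj},\qquad\ell_1^k=\dots=\ell_n^k=0.$$

These equations are consistent with $\sum_i y_i=Bt$, and $a_j(v_k)>0$ for every $j$. Hence the generators of $C_j$ are nonnegative at $v_k$ when $j\le k$, and nonpositive when $j>k$. This proves disjointness of the interiors.

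Clearly $C_k\subset K_\pi^*$. Conversely, let $s\in K_\pi^*$. Since $-v_0$ and $v_N$ lie in $K_\pi$, some $k$ satisfies $s(v_{k-1})\le0\le s(v_k)$. Write

$$s=\sum_i\lambda_i\ell_i^{k-1}-\lambda_0a_k.$$

The two inequalities give $0\le\lambda_0\le\lambda_{\pi(k)}$.

For each $i$, consider the point with $t=1$, $z=e^{-2hk}$, and $\ell_{i'}^{k-1}=0$ for all $i'\ne i$. There $\ell_i^{k-1}>0$ by the identity in Lemma 3.1(b), and $a_j$ has the sign of $k-j$. So $\ell_{i'}^j\ge\ell_{i'}^{k-1}\ge0$ for all $i',j$, and the point lies in $K_\pi$. Evaluating $s$ there gives $\lambda_i\ge0$. Substituting $-a_k=g_k-\ell_{\pi(k)}^{k-1}$ now shows that $s\in C_k$. ∎

The function $U_k=\log(\varphi_1+\dots+\varphi_k)$ depends only on the first $k$ letters, and $U_N=F$. At a normalized point put $p_j=\ell_{\pi(j)}^{j-1}(x)$, so that $g_j(x)=p_j-\alpha_j$.

**Lemma 4.2.** *Let $x$ be normalized and interior. If*

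$$\zeta:=\prod_{j\in[k],\ j>\kappa}\frac{p_j}{p_j+|\alpha_j|}\le\frac{\delta^2}{400},$$

*then $(U_k'(x),U_k''(x))$ is $\delta$-accurate.*

*Proof.* Put $\Pi_j=1/\prod_i\ell_i^j(x)$. For $j>\kappa$,

$$\Pi_j=\Pi_{j-1}\frac{p_j}{p_j+|\alpha_j|},\qquad\varphi_j(x)=\Delta_j\frac{\Pi_{j-1}-\Pi_j}{|\alpha_j|}.$$

In this range $|\alpha_j|$ increases with $j$. Telescoping gives

$$\sum_{j>k}\varphi_j(x)\le\frac{2\Delta_1\Pi_k}{|\alpha_k|},\qquad\sum_{j\le k}\varphi_j(x)\ge\frac{\Delta_1\Pi_k(\zeta^{-1}-1)}{|\alpha_k|}.$$

The ratio of the two sums is at most $4\zeta$. Apply Lemma 2.1 with $E=C_1\cup\dots\cup C_k$. ∎

**Theorem 4.3.** *Let $P\ge1$ and $\Lambda=\log(2P/\delta)$. Let $\nu\ge C_0\Lambda$ be an integer and let $L\ge2\log\nu$. There is a finite family of instances with a common input, polyhedral cones in $\mathbb R^\nu$, and fixed $\delta$-evaluators for the universal barrier, with the following property. Every randomized algorithm that solves the family in $Q$ rounds of $P$ queries has*

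$$Q\ge c_0\sqrt{\nu/\Lambda}\;L.$$

*Proof.* Set

$$n=\nu-1,\qquad W=\lceil\log_2(400P/\delta^2)\rceil,\qquad h=\frac4{\sqrt{nW}},\qquad N=\Big\lfloor\frac L{8h}\Big\rfloor.$$

Then $W=O(\Lambda)$, and $n/W$ is as large a constant as we need. Draw $\pi$ uniformly from $[n]^N$.

*The input.* Let $\beta=B/n\le\frac14\sqrt{W/n}$. At $x^0$, Lemma 4.2 with $k=1$ has $\zeta\le\beta/3$. So $U_1'(x^0)$ has error at most $0.05$ when $n/W$ is large. Compare

$$-U_1'(x^0)=nt+\frac{y_{\pi(1)}-a_1}{\beta-a_1(x^0)}\qquad\text{with}\qquad f=nt+\frac{\beta t-a_1}{\beta-a_1(x^0)}.$$

By (2.1), these forms differ by at most $2\beta/3\le0.05$ in the dual local norm. Also $f(x^0)=\nu$. Lemma 3.2 gives an input independent of $\pi$, with $\mu_0=e^{-h}(\beta-a_1(x^0))\le5$.

*The evaluator.* Call $j$ *light* at $x$ if $p_j\le|\alpha_j|$, and *heavy* otherwise. At a normalized query the evaluator reads $\pi(1),\pi(2),\dots$ in order. After reading $\pi(k)$, it stops and returns $g_k$ if $g_k(x)\le0$. Otherwise, if it has seen $W$ light indices or $k=N$, it stops and returns $(U_k'(x),U_k''(x))$.

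A light index $j$ with $g_j(x)>0$ must have $\alpha_j<0$. So if the evaluator returns a pair with $k<N$, all $W$ light indices exceed $\kappa$. Every later $\alpha_j$ is negative, which makes $x$ interior. Also $\zeta\le2^{-W}$, so Lemma 4.2 applies. A pair returned with $k=N$ is exact. Thus this is a fixed $\delta$-evaluator.

*Progress in a round.* Fix a deterministic algorithm. Let $k_0$ be the length of the longest prefix read before the current round, and condition on that prefix. The current queries are then determined, and the later letters are independent and uniform.

Consider one normalized query and an index $j>k_0$ with $|j-\kappa|\ge W$. If the evaluator reaches $j$, then all $\ell_i^{j-1}(x)$ are positive. Given the preceding letters, Markov's inequality and Lemma 3.1 bound the probability that $j$ is heavy by

$$\frac{S_{j-1}}{n|\alpha_j|}\le\frac2{hn}+\frac2{h^2nW}\le\frac14.$$

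Let $V\ge5W$ be an integer and $M=V-2W$. Among $k_0+1,\dots,k_0+V$, choose $M$ indices with $|j-\kappa|\ge W$. If the evaluator reads beyond $k_0+V$, at least $M-W$ of them are read and heavy. This has probability at most $2^M4^{-(M-W)}=2^{4W-V}$.

Since $P\le2^W$, the longest prefix grows by more than $V$ with probability at most $2^{5W-V}$. Its expected growth per round is therefore at most $5W+2\le6W$.

*The final query.* On success, this query is interior and has $z\le10\nu e^{-L}<e^{-L/4}\le e^{-2hN}$. Every $\alpha_j$ is then positive, so all $N$ letters are read. By Markov's inequality the success probability is at most $6W(Q+1)/N$. Hence $Q+1\ge N/(12W)$, which gives the claim. ∎

### 4.2. The logarithmic barrier

A distant inequality has a larger influence on the logarithmic barrier. An algorithm can expose it by making the right coordinate large. We therefore let the evaluator disclose letters out of order, and count the possible disclosures.

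Let $m\ge4n$, $r=\lfloor m/(4n)\rfloor$, and $L\ge12$. Throughout this subsection $\pi$ is injective, so $g_k=y_{\pi(k)}-a_k$. We require

$$48/n\le h\le1,\qquad h^3n^2r\ge10^7,\qquad N=\lfloor\min\{n/2,\ L/(4h)\}\rfloor.\tag{4.1}$$

Describe $K_\pi$ by $g_1,\dots,g_N$, together with $r$ copies of each $y_i$, $rn$ copies of $z$, and $m-2rn-N\ge rn$ copies of $t$. The logarithmic barrier of these $m$ forms is $F=G-\sum_k\log g_k$, where $G$ is independent of $\pi$. With $\gamma_k=g_k/g_k(x)$,

$$F'(x)=G'(x)-\sum_k\gamma_k,\qquad F''(x)=G''(x)+\sum_k\gamma_k\gamma_k^{\mathsf T}.\tag{4.2}$$

At a normalized point define

$$\omega=\frac{48}{hn}\le1,\qquad\bar y=\omega\rho,\qquad\sigma_k=\frac{y_{\pi(k)}+\bar y}{y_{\pi(k)}-\alpha_k}\quad\text{when }g_k(x)>0.$$

To *hide* a set $H\subset[N]$ means to replace $\gamma_k$ in (4.2), for each $k\in H$, by

$$\tilde\gamma_k=\begin{cases}a_k/\alpha_k&\text{if }\alpha_k<-\bar y,\\0&\text{otherwise.}\end{cases}$$

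The resulting pair $(F_1,F_2)$ does not depend on the letters $\pi(k)$ with $k\in H$.

**Lemma 4.4.** *Let $x$ be normalized and interior. Suppose that $\alpha_k\le\bar y$ and $|k-\kappa|\ge1$ for all $k\in H$, and that $\sum_{k\in H}\sigma_k^2\le r\delta^2/36$. Then hiding $H$ gives a $\delta$-accurate pair.*

*Proof.* Let $\|u\|_{x,F}=1$. The repeated forms in $G$ give

$$\sum_i\frac{y_i(u)^2}{y_i^2}\le\frac1r,\qquad a_k(u)^2\le\frac{e^{-2hk}+e^{2hk}z^2}{rn}=\frac{\alpha_k^2+2z}{rn}.\tag{4.3}$$

Let $k\in H$ and $i=\pi(k)$. If $\alpha_k<-\bar y$, then

$$(\gamma_k-\tilde\gamma_k)(u)=\frac{y_i}{y_i-\alpha_k}\Big(\frac{y_i(u)}{y_i}-\frac{a_k(u)}{\alpha_k}\Big).$$

Otherwise $|\alpha_k|\le\bar y$ and $\tilde\gamma_k=0$. In both cases

$$|(\gamma_k-\tilde\gamma_k)(u)|\le\sigma_k\Big(\frac{|y_i(u)|}{y_i}+\frac{|a_k(u)|}{\max\{|\alpha_k|,\bar y\}}\Big).$$

By (4.3), Lemma 3.1(a), and $|k-\kappa|\ge1$,

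$$\sum_{k\in H}\frac{a_k(u)^2}{\max\{|\alpha_k|,\bar y\}^2}\le\frac1{rn}\Big(N+4\int_0^\infty\frac{dv}{\max\{2hv,\omega\}^2}\Big)=\frac{N+n/12}{rn}\le\frac1r.$$

Cauchy–Schwarz and the injectivity of $\pi$ now yield

$$\sum_{k\in H}|(\gamma_k-\tilde\gamma_k)(u)|\le\frac2{\sqrt r}\Big(\sum_{k\in H}\sigma_k^2\Big)^{1/2}\le\frac\delta3.$$

This bounds the gradient error. The Euclidean triangle inequality also gives $|\langle u,F_2u\rangle^{1/2}-1|\le\delta/3$, which bounds the Hessian error. ∎

**Lemma 4.5.** *There is an input independent of $\pi$ for which the final query of every successful run has $\alpha_N>\bar y$.*

*Proof.* At $x^0$ we have $\kappa<0$, $\alpha_k\le-3e^{hk}<-\bar y$, and $\sigma_k\le\omega e^{-hk}$. By (4.1), $\sum_k\sigma_k^2\le\omega^2/(2h)\le r/3600$. Hiding $[N]$ is therefore $0.1$-accurate. Its negative gradient estimate is

$$f=(m-rn-N)t+\frac{rn}4z+\sum_k\frac{a_k}{a_k(x^0)}.$$

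We have $f(x^0)=m$, and the coefficient of $z$ is at least $rn/4\ge m/32$. Lemma 3.2 gives an input with $m\mu_0\le32$.

On success the final query has $z\le64e^{-L}$. Since $L\ge12$, we get $e^{-hN}\ge e^{-L/4}\ge2\rho$. Hence $\alpha_N\ge3\rho/2>\bar y$. ∎

**Lemma 4.6.** *Let $x$ be normalized, and let $k_*$ be the number of indices with $\alpha_k>\bar y$.*

(a) *If $k\le k_*$ and $g_1,\dots,g_{k-1}$ are positive at $x$, then at most $n/8$ letters $i\notin\pi([k-1])$ satisfy $y_i>\alpha_k$.*

(b) *If $k_*<N$ and $g_1,\dots,g_{k_*}$ are positive at $x$, then $\sum_{i\notin\pi([k_*])}(y_i+\bar y)\le54\rho/h$.*

*Proof.* In (a), all $\ell_i^{k-1}(x)$ are positive, and they equal $y_i$ for the letters in question. The count is at most $S_{k-1}/\alpha_k\le(2/h)(1+2/\omega)\le n/8$.

In (b), $\alpha_{k_*+1}\le\rho$ implies $e^{-h(k_*+1)}\le2\rho$. Also $ze^{hk_*}\le\rho$ if $k_*\ge1$. Lemma 3.1(b) gives $S_{k_*}\le6\rho/h$. Add $n\bar y=48\rho/h$. ∎

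We now specify the evaluator for sequential queries. Put

$$\eta=\delta\sqrt r/8,\qquad h=48\max\{(n\eta)^{-1/2},\ n^{-1}\}.\tag{4.4}$$

Conditions (4.1) hold when $n$ and $\delta\sqrt{mn}$ are large enough. Indeed, then $h\le1$ and $h^3n^2r\ge h^4n^2r\ge64\cdot48^4$.

The evaluator keeps a set of *disclosed* indices, initially empty. At a normalized query it runs the following procedure, stopping as soon as any disclosed $g_k$, old or new, is nonpositive at $x$.

> **Procedure Disclose**
>
> (1) Disclose the remaining indices $k\le k_*$, one at a time in increasing order.
>
> (2) If some undisclosed $k$ has $g_k(x)\le0$, disclose the first one.
>
> (3) Disclose the remaining indices with $|k-\kappa|<1$.
>
> (4) Sort the values $\sigma_k$ of the undisclosed indices as $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$. Let $J$ be the largest rank with $\sigma_{(J)}\ge\eta/J$, or zero if there is none. Disclose the first $J$ indices in this order.

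It then returns the first disclosed $g_k$ that is nonpositive at $x$, if there is one. Otherwise $x$ is interior, and it returns the pair that hides all undisclosed indices.

Step (4) is the step-up rule of Benjamini and Hochberg [5]. It leaves $\sum\sigma_k^2\le\eta^2\sum_jj^{-2}\le r\delta^2/36$ on the hidden set. By Lemma 4.4 we have defined a $\delta$-evaluator.

The *outcome* of a query is the set of newly disclosed pairs $(k,\pi(k))$. The answer is determined by the query and the outcomes so far. Give a set of $j$ pairs the *weight* $(4/n)^j$.

**Lemma 4.7.** *Given a query and all previous outcomes, the possible outcomes have total weight at most $Z=960e^8(5+\eta)$.*

*Proof.* We bound the total weight of the possible results of each step, given the results of the earlier steps. A step that is not reached has only the empty result, of weight one.

In step (1), Lemma 4.6(a) leaves at most $n/8$ choices for each letter that satisfies its inequality. A run of such letters may be followed by one that fails, for which there are at most $n$ choices. The total weight is at most $\sum_{j\ge0}2^{-j}(1+4)=10$.

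An index disclosed in step (2) has $0<\alpha_k\le\bar y$. By Lemma 3.1(a) there are at most $1+\omega/(2h)$ such indices. The total weight is at most $5+2\omega/h\le5+\eta$.

Step (3) discloses at most two specified indices, so its total weight is at most $16$.

If step (4) discloses $J\ge1$ pairs, each pair $(k,i)$ satisfies $i\notin\pi([k_*])$ and

$$0<y_i-\alpha_k\le J(y_i+\bar y)/\eta.$$

The set of such pairs is determined by $J$, the query, and earlier disclosures. By Lemmas 3.1(a) and 4.6(b), its size is at most

$$\sum_{i\notin\pi([k_*])}\Big(1+\frac{J(y_i+\bar y)}{2h\rho\eta}\Big)\le n+\frac{27J}{h^2\eta}\le n\Big(1+\frac J{16}\Big).$$

Using $v^J/J!\le2^{-J}e^{2v}$, we bound the total weight of step (4) by

$$\sum_{J\ge0}\frac{(4+J/4)^J}{J!}\le e^8\sum_{J\ge0}(\sqrt e/2)^J\le6e^8.$$

Multiplying the four bounds proves the lemma. ∎

**Theorem 4.8.** *Let $n\ge C_0$, $m\ge4n$, $\delta\sqrt{mn}\ge C_0$, and $L\ge12$. There is a finite family of instances with a common input, cones in $\mathbb R^{n+1}$ given by $m$ possibly redundant inequalities, and history-dependent $\delta$-evaluators for the logarithmic barrier, with the following property. Every randomized algorithm that solves the family with $Q$ queries has*

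$$Q+2\ge c_0\,\frac{\min\{n,\ \sqrt\delta\,(mn)^{1/4}L\}}{\log(2+\delta\sqrt{m/n})}.$$

*Proof.* Use the input of Lemma 4.5 and the evaluator above. Fix a deterministic algorithm. By induction and Lemma 4.7, the possible sequences of $Q+1$ outcomes have total weight at most $Z^{Q+1}$.

On success, step (1) of the final query discloses every remaining letter, by Lemma 4.5. The sequence of outcomes then determines $\pi$ and has weight $(4/n)^N$. So the algorithm succeeds on at most $Z^{Q+1}(n/4)^N$ words. There are at least $(n/2)^N$ injective words. For a uniformly random one,

$$\Pr(\text{success})\le Z^{Q+1}2^{-N}.\tag{4.5}$$

Success probability $1/2$ therefore requires $Q+2\ge N/\log_2Z$. The result follows from (4.1), (4.4), and $m/(8n)\le r\le m/(4n)$. ∎

With fewer coordinates and more repetitions, the same problems also resist parallel queries.

**Theorem 4.9.** *Let $P\ge1$, $m\ge2$, $L\ge12$, and $T:=\delta\sqrt m/\log(mP)\ge C_0$. There is a finite family of instances with a common input, $m$ possibly redundant inequalities, and history-dependent $\delta$-evaluators for the logarithmic barrier, such that every randomized algorithm solving it in $Q$ rounds of $P$ queries has $Q\ge c_0T\min\{T,L\}$.*

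*Proof.* Set

$$W=\lceil\log_2(mP)\rceil,\qquad n=\Big\lfloor\frac{\delta^2m}{10^7W}\Big\rfloor,\qquad h=\frac1{\sqrt{nW}},\qquad V=50W.$$

Then $\sqrt{n/W}=\Theta(T)$, $r\ge10^6W/\delta^2$, and (4.1) holds. Also $\bar y=48h\rho W$. Use the input of Lemma 4.5.

In round $q$, the *provisional answer* at a normalized point is the first $g_k$ with $k\le qV$ and $g_k(x)\le0$. If there is none, it is the pair that hides $H=\{k\in[N]:k>qV\}$. The evaluator gives the provisional answer when it is valid, and an exact answer otherwise.

Suppose $(Q+1)V<N$. Draw $\pi$ uniformly among injective words, and run a deterministic algorithm on provisional answers. Its queries in round $q$ depend only on the first $(q-1)V$ letters. Condition on these letters, fix a normalized query, and let $k_1=(q-1)V+W$. If one of $g_1,\dots,g_{k_1}$ is nonpositive there, the answer is valid. Otherwise, call the query *bad* if either $\alpha_{k_1}>\bar y$, or $\alpha_{k_1}\le\bar y$ and $\sum_{k\in H}\sigma_k^2>110W$.

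Each new letter is uniform on at least $n/2$ unused letters. If $\alpha_{k_1}>\bar y$, Lemma 4.6(a) therefore bounds the probability of a bad query by $4^{-W}$.

If $\alpha_{k_1}\le\bar y$, then $\alpha_{qV}<-\bar y$ and $\alpha_{qV+j}\le-\bar y-2h\rho j$. Put $\sigma_{k,i}=(y_i+\bar y)/(y_i-\alpha_k)$. For $k\in H$ these numbers lie in $(0,1]$, and

$$\sum_{k\in H}\sigma_{k,i}^2\le\frac{y_i+\bar y}{2h\rho}.$$

Condition on the first $k_1$ letters, with $g_1,\dots,g_{k_1}$ positive. Expose the remaining letters in order, and use $e^v\le1+2v$ on $[0,1]$. Lemma 4.6(b) gives

$$\mathbb E\exp\Big(\sum_{k\in H}\sigma_k^2\Big)\le\exp\Big(\frac4n\sum_{k\in H}\ \sum_{i\notin\pi([k_*])}\sigma_{k,i}^2\Big)\le e^{108W}.$$

So the query is bad with probability at most $e^{-2W}\le4^{-W}$. If it is not bad, its provisional answer is valid: the hidden inequalities hold strictly, and Lemma 4.4 applies whenever a pair is returned.

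There are at most $mP$ queries, so some query is bad with probability at most $mP4^{-W}<1/2$. If none is bad, the actual run equals the provisional run. That run cannot succeed, since its final query would be bad by Lemma 4.5. Hence solving the family requires $Q+1\ge N/V$, which gives the claim. ∎

*Remark 4.10.* For a deterministic algorithm, the evaluator in Theorems 4.8 and 4.9 can be made fixed. Let the algorithm reuse the old answer whenever it repeats a query, and take a run on which it fails. Keep the answers given in that run, and use exact answers at all other points.

### 4.3. Optimality of the short-step bound

**Corollary 4.11.** *Fix $0<\delta\le0.01$. In the model of section 3.1, with constants depending only on $\delta$, the worst-case number of queries needed by deterministic or randomized algorithms is*

(a) *$\Theta(\sqrt\nu L)$ for the universal barrier of polyhedral cones in $\mathbb R^\nu$, for sufficiently large $\nu$ and all $L\ge2\log\nu$;*

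(b) *$\Theta(\min\{m,\sqrt mL\})$ for the logarithmic barrier of $m$ possibly redundant inequalities in any dimension, for sufficiently large $m$ and all $L\ge12$.*

*Proof.* The lower bounds are Theorem 4.3 with $P=1$ and Theorem 4.8 with $n=\lfloor m/4\rfloor$.

By [16, Theorem 4.10], the short-step method reaches duality measure $\varepsilon$ in $O(\sqrt\nu L)$ iterations, with one query each, if its parameters satisfy conditions (4.32) of that paper. In its notation, take $\theta=0.1$, $\tau=1-0.02\nu^{-1/2}$, $\epsilon_1=0.01\nu^{-1/2}$, and $\epsilon_2=0.01$. Substitution gives $\beta_1\le0.132$, $\underline\delta\ge\tau-0.033\nu^{-1/2}$, $\theta_+\le0.08$, and $\bar\delta\le1-0.004\nu^{-1/2}$, as required.

It remains to show that $m+1$ queries suffice in (b). Let $\hat x$ minimize the objective subject to $Ax=b$, $s^0(x)\ge0$, and the inequalities returned so far. This relaxation is bounded below. Query the point (3.1). Its objective value is at most $v_P+\nu\varepsilon$, and it satisfies the returned inequalities strictly. Either it is a solution, or the evaluator returns a new inequality and we repeat. ∎

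## 5. Applications

1. **Quadrature and sampling.** Approximate evaluation of the universal barrier is one of the applications proposed in [16]. Suppose that the estimates are guaranteed to accuracy $\nu^{-O(1)}$ and are computed at $\nu^{O(1)}$ points per round. For $L\ge2\log\nu$, Theorem 4.3 shows that a method relying only on this guarantee needs $\Omega(\sqrt{\nu/\log\nu}\,L)$ rounds.

2. **Long steps and ratio tests.** Suppose that each answer in Theorem 4.8 comes with $D$ extra bits, depending on $\pi$ in any way. Including them in the outcome replaces $Z$ by $2^DZ$ in (4.5). The blocking inequality of an exact ratio test takes $O(\log m)$ bits to specify, and it determines the step to the boundary. For fixed $\delta$ and $L\ge12$, one such test per query therefore still leaves the lower bound $\Omega(\min\{m,\sqrt mL\}/\log m)$.

3. **Problems with many inequalities.** Lee and Sidford [10] reweight individual inequalities and use $\sqrt nL$ iterations, up to logarithmic factors. This count cannot be obtained from inexact evaluations of the unweighted barrier. For $m=n^2$, fixed $\delta$, and $L=12$, Theorem 4.8 gives $\Omega(n^{3/4}/\log n)$ queries. The quantity $(mn)^{1/4}L$ in that theorem is also the iteration bound of the hybrid volumetric method [18], which uses more information than our model provides.

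4. **The cost of inexactness.** For the problems of section 4.2, the partial derivatives $-\partial F/\partial y_i$ at $x^0$ agree except for an added term $1/g_k(x^0)$ when $i=\pi(k)$. These terms decrease strictly with $k$. Thus one exact gradient reveals $\pi$ and solves the problem. Estimates with any fixed error level require $\Omega(\min\{m,\sqrt mL\})$ queries on the same problems when $m=4n$.

## 6. Conclusion

Among algorithms that rely only on the error guarantees of [16], the $O(\sqrt\nu L)$ bound is optimal for both classical barriers on polyhedral cones, in the ranges of Corollary 4.11. Two questions about the logarithmic barrier are left open. We have not proved the $\sqrt m$ bound for randomized algorithms against fixed evaluators. We also do not know whether the $(mn)^{1/4}$ bound can be attained in this model when $m$ is much larger than $n$.
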